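# Activation regions of deep ReLU networks and partial homogenization of elliptic multiscale problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well ReLU networks with at most $N$ activation regions, of any depth and width, express the solution of a two-scale elliptic problem in $\mathbb R^d$ with scale parameter $\varepsilon$. As $\varepsilon\to0$, the best error in the gradient forms a staircase: in each range $\varepsilon^{-k}\ll N\ll\varepsilon^{-k-1}$ it has a limit that does not depend on $N$. This limit is the distance of the corrector gradient from the functions of $k$ adaptively chosen phases. For $d\le3$ we also identify the $\Gamma$-limit of the Deep Ritz energy on every step. On the intermediate steps it need not be quadratic, although the equation is linear.

## 1. Introduction

A deep neural network (DNN) with ReLU activation is a finite element function on a mesh that it generates itself. The cells of this mesh are the activation regions, and depth makes them cheap. Hoang and Schwab [9] used depth to express the gradient of the solution $u^\varepsilon$ of a two-scale elliptic problem by networks whose size grows only like $|\log\varepsilon|$. Their networks evaluate the Fourier modes of the corrector in parallel. They therefore resolve the microscale in every direction, as a uniform mesh with $\varepsilon^{-d}$ cells does.

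We ask whether so many cells are needed, and what networks with fewer cells converge to. Quasi-uniform meshes of width $h$ have two noncritical regimes. They see the arithmetic mean of the coefficient if $h\gg\varepsilon$, and the homogenized coefficient if $h\ll\varepsilon$. We show that ReLU networks have $d+1$ regimes.

**1.1. Previous Results.** Under regularity assumptions on the two-scale limit, [9, Theorem 4.3] gives the error $O(\delta+\varepsilon^{1/2})$ at depth $O((\log\delta)^2+|\log\varepsilon|)$. Related upper bounds for quantized tensor formats are in [10].

The standard lower bounds for oscillatory functions count affine pieces along a line [17, 7]. In the present setting this detects the threshold $N\approx\varepsilon^{-1}$ and none of the later ones. Region counts in several variables are studied in [12, 8] as a measure of expressivity. $\Gamma$-convergence of the Deep Ritz method [6] for a fixed equation is proved in [13], and mesh-dependent $\Gamma$-limits for phase transition energies appear in [3]. We know of no earlier determination of the limiting error, or of the limiting energy, in the intermediate regimes.

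Several ideas below come from other fields. Activation regions form a binary space partition, and such partitions are known to be costly for interlocking families of rods [14]. Our main tool is the symmetric convex region introduced by Macbeath [11]. The passage from a partition to a decision tree is in the spirit of the simulation theorems of complexity theory [15].

**1.2. Contributions.** For $0\le k\le d$, we call a budget $N_\varepsilon$ *of order $k$* if, as $\varepsilon\to0$,
$$\varepsilon^kN_\varepsilon\to\infty\qquad\text{and, when }k<d,\qquad\varepsilon^{k+1}N_\varepsilon\to0. \tag{1.1}$$
Theorem 4.5 gives the exact limit $\mathcal E_k$ of the best $L^2$ error for $\nabla u^\varepsilon$ under such a budget, for all $d$ and $k$. It assumes only a continuous coefficient and a source in $H^{-1}$. In effect, the network can read $k$ phases $\mu\cdot x/\varepsilon \bmod 1$, and it may choose each direction $\mu$ after seeing the earlier phases. Networks of size $O(|\log\varepsilon|)$ come arbitrarily close to $\mathcal E_k$.

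Theorem 4.9 identifies the $\Gamma$-limit of the Ritz energy for $k\le2$ and for $k=d$. This covers every step when $d\le3$. For $3\le k<d$ we prove only the upper $\Gamma$-bound.

For analytic correctors that vary in all directions, convergence requires $\varepsilon^{-d}$ regions, and hence $d\log_2(1/\varepsilon)-O(1)$ neurons. By contrast, there are smooth correctors varying in all directions for which any budget $N_\varepsilon\gg\varepsilon^{-2}$ suffices, whatever $d$ is.

**1.3. Structure of this paper.** Section 2 states the model problem. Section 3 defines the networks and proves a slicing property of their regions. Section 4 contains the two main theorems. Section 5 gives consequences and examples.

We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e_m(y)=\exp(2\pi i\,m\cdot y)$. The mean over a set $Q$ is $\langle\cdot\rangle_Q$, and the mean over a period is $\langle\cdot\rangle$. The orthogonal projection onto a subspace $A$ is $P_A$.

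## 2. Two-scale Model Problem

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain and $f\in H^{-1}(D)$. Let $a\in C(\overline D\times\mathbb T^d;\mathbb R^{d\times d}_{sym})$ have eigenvalues in $[a_{min},a_{max}]\subset(0,\infty)$, and put $a^\varepsilon(x)=a(x,x/\varepsilon)$. The solution $u^\varepsilon\in H^1_0(D)$ of $-\nabla\cdot(a^\varepsilon\nabla u^\varepsilon)=f$ minimizes
$$J_\varepsilon(v)=\int_Da^\varepsilon\nabla v\cdot\nabla v\,dx-2(f,v). \tag{2.1}$$
By [1, Theorem 2.3], $u^\varepsilon$ converges weakly in $H^1_0(D)$ to the homogenized solution $u_0$, and $\nabla u^\varepsilon$ two-scale converges to
$$G(x,y)=\nabla u_0(x)+\nabla_yu_1(x,y).$$
Here $u_1$ is the corrector, and the limit equation gives $\iint aG\cdot G=(f,u_0)$. We need the following standard consequence.

**Proposition 2.1.** *For every $g\in C(\overline D\times\mathbb T^d)^d$,*
$$\limsup_{\varepsilon\to0}\|\nabla u^\varepsilon-g(\cdot,\cdot/\varepsilon)\|_{L^2(D)}\le(a_{max}/a_{min})^{1/2}\|G-g\|_{L^2(D\times\mathbb T^d)}.$$

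*Proof.* Expand the square of $\nabla u^\varepsilon-g(\cdot,\cdot/\varepsilon)$ in the $a^\varepsilon$-weighted norm. The term quadratic in $u^\varepsilon$ equals $(f,u^\varepsilon)$, so the sum tends to $\iint a(G-g)\cdot(G-g)$. ∎

## 3. Deep ReLU neural networks and their activation regions

A network is a composition $\Phi=\mathsf A_L\circ\sigma\circ\dots\circ\sigma\circ\mathsf A_1$ of affine maps and the componentwise activation $\sigma(t)=\max\{t,0\}$. Its size is the number of nonzero weights. The *state* of a hidden neuron at $x$ records whether its argument is positive. The list of all states is the *pattern* at $x$, and an *activation region* is the set of all points with a given pattern. Regions are convex, and $\Phi$ is affine on each. We define $\nabla\Phi(x)$ everywhere as the gradient of the affine map belonging to the pattern at $x$.

Let $\operatorname{reg}(\Phi)$ be the number of regions that meet $D$. A neuron is *switching* if its state is not constant on the input domain. Bounded quantities can be carried through layers by neurons $\sigma(t+c)-c$ that do not switch.

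**Lemma 3.1.** *Every continuous piecewise affine function on a finite union of simplices in $\mathbb R^n$ is the restriction of a ReLU network.*

*Proof.* Triangulate a large cube compatibly with the pieces and assign the value zero to the nodes outside the given set. This extends the function to a continuous function on $\mathbb R^n$ with finitely many affine pieces. Every such function is a ReLU network [2, Theorem 2.1]. ∎

Let $\tau(r)=\operatorname{dist}(r,\mathbb Z)$ and $p(r)=(\tau(r),\tau(r+\frac14))$. Then $p$ is a piecewise affine embedding of $\mathbb T$ into $\mathbb R^2$. The next lemma is the folding construction of [17].

**Lemma 3.2.** *For $S\ge2$, the map $p$ is realized on $[-S,S]$ by a network of bounded width and depth $O(\log S)$, with $2\log_2S+O(1)$ switching neurons and $O(S)$ patterns.*

*Proof.* The functions $\tau_j=\operatorname{dist}(\cdot,2^j\mathbb Z)$ satisfy $\tau_{j-1}=\tau_j-2\sigma(\tau_j-2^{j-2})$. After an integer shift of the input, $\tau_J$ is the identity on the relevant interval for some $J=\log_2S+O(1)$. Run the recursion for $r$ and for $r+\frac14$. States change only at points of $\frac14\mathbb Z$. ∎

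All our lower bounds rest on the following property. Fix a cube $\Omega\subset\mathbb R^d$ of side $S$ and a number $R\ge1$. A *window* is a closed cube $Q\subset\Omega$ of side at most $R$, of any orientation and any dimension from $1$ to $d$. Let $A(Q)$ be the linear subspace parallel to it.

**Proposition 3.3.** *Let $0\le k<d$, and let a network have at most $N$ regions that meet $\Omega$. There are a Borel set $B\subset\Omega$ with*
$$|B|/|\Omega|\le c_d\big(N(R/S)^{k+1}\big)^{1/(d+1)} \tag{3.1}$$
*and, for each window $Q$, a hyperplane $A'(Q)$ of $A(Q)$, with the following property. Call $Q_0\supset\dots\supset Q_i$ a chain of windows if $\dim Q_0=d$ and $A(Q_{j+1})=A'(Q_j)$ for $j<i$. Then the last window of every chain $Q_0\supset\dots\supset Q_k$ lies in a single region or in $B$.*

*Proof.* For $y\in\Omega$, let $C$ be the intersection of $\Omega$ with the region of $y$, and put
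$$C_y=\{z:\ y+z\in C,\ y-z\in C\}.$$
This is a symmetric convex set. Define
$$B=\{y:|C_y|\le b\},\qquad b=(2\sqrt dR)^{k+1}(2\sqrt dS)^{d-k-1}.$$
The set $B$ is Borel, because $|C_y|$ is continuous in $y$ on each $C$.

Suppose $|C|>0$, replace $C$ by its interior, and place the origin at its centroid. Then $-C\subset dC$ [16]. For $0<s<1$ and $y\in(1-s)C$, it follows that $C_y\supset(s/d)C$. Hence either $B$ misses $(1-s)C$ or $|C|\le(d/s)^db$. Summing over the regions gives
$$|B|\le ds|\Omega|+N(d/s)^db.$$
The choice $s=(N(R/S)^{k+1})^{1/(d+1)}$ proves (3.1). If this number is at least $1$, then (3.1) is trivial.

If $Q$ lies in one region, choose $A'(Q)$ arbitrarily. Otherwise, order the neurons by layers and take the first one whose state is not constant on $Q$. Its argument agrees with one affine function $h$ on all regions that meet $Q$. This function vanishes somewhere on $Q$, and $n=P_{A(Q)}\nabla h\neq0$. Put $A'(Q)=A(Q)\cap n^\perp$.

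Let $y\in Q$ and $z\in C_y\cap A(Q)$. The neuron has the same state at $y+z$ and $y-z$, so
$$|n\cdot z|\le|h(y)|\le|n|\sqrt dR.$$
By Brunn's theorem [16], the central section of a symmetric convex set is the largest among parallel sections. With volumes taken in the respective dimensions, we obtain
$$|C_y\cap A(Q)|\le2\sqrt dR\,|C_y\cap A'(Q)|. \tag{3.2}$$
If $Q_k$ does not lie in one region, then no window of its chain does. For $y\in Q_k$ we apply (3.2) to $Q_0,\dots,Q_k$. Since $|C_y\cap A'(Q_k)|\le(2\sqrt dS)^{d-k-1}$, this gives $|C_y|\le b$. ∎

## 4. DNN expression under a budget of regions

### 4.1. Phase functions

**Definition 4.1.** A *$k$-phase function* is a scalar or vector function
$$w(x,y)=F(x,t_1,\dots,t_k),\qquad t_i=\mu_i(x,t_1,\dots,t_{i-1})\cdot y\bmod1,$$
where $F$ is smooth on $\mathbb R^d\times\mathbb T^k$, each $\mu_i:\mathbb R^d\times\mathbb T^{i-1}\to\mathbb Q^d$ has finite range, and the following holds.

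(S) For $(x,t_1,\dots,t_{i-1})$ in a neighbourhood of the discontinuity set $\Sigma_i$ of $\mu_i$, the function $F$ does not depend on $t_i,\dots,t_k$.

We write $w\in\mathcal P_k$ if $F$ and the $\mu_i$ do not depend on $x$.

Given $(x,y)$, let $i$ be the first index with $(x,t_1,\dots,t_{i-1})\in\Sigma_i$, or $i=k+1$ if there is none. Near $(x,y)$ the vectors $\mu_1,\dots,\mu_{i-1}$ are constant, and by (S) the later phases do not matter. Thus $w$ is smooth. It is also periodic in $y$, with an integer period.

Phase functions can be glued. Let $w_1,\dots,w_J$ be $k$-phase functions that share constant vectors $\mu_1,\dots,\mu_i$, where $i\ge0$. Let $\chi_0,\dots,\chi_J$ be smooth functions of $(x,t_1,\dots,t_i)$, with $\chi_1,\dots,\chi_J$ having disjoint supports. Then
$$\chi_0+\sum_{j\ge1}\chi_jw_j\quad\text{is a $k$-phase function.} \tag{4.1}$$
To see this, take disjoint open neighbourhoods of the supports. Use the later directions of $w_j$ over the $j$th neighbourhood, and the direction $0$ elsewhere.

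**Lemma 4.2.** *Let $w$ be a $k$-phase function and $\eta>0$. There is $c$ such that, for every $0<\varepsilon\le\frac12$, some network $\Phi$ satisfies $\operatorname{reg}(\Phi)\le c\varepsilon^{-k}$ and*
$$\|w(\cdot,\cdot/\varepsilon)-\Phi\|_{L^\infty(D)}+\varepsilon\|\nabla(w(\cdot,\cdot/\varepsilon)-\Phi)\|_{L^\infty(D)}\le\eta. \tag{4.2}$$
*It has width at most $c$, depth and size at most $c|\log\varepsilon|$, and at most $2k\log_2(1/\varepsilon)+c$ switching neurons. If $F$ vanishes for $x$ outside a compact subset of $D$, then $\Phi$ can be chosen in $H^1_0(D)$.*

*Proof.* Let $K$ be a cube with integer vertices that contains $\overline D$ in its interior. Let $I_h$ be nodal interpolation on the Kuhn triangulation of $K\times\mathbb T^i$, with $1/h\in4\mathbb N$. Each partial derivative of such an interpolant is a difference quotient along an edge of the grid cube. Hence $I_h$ preserves independence of a coordinate on each grid cube. Put
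$$\tilde F=I_hF,\qquad s_i=I_h[\mu_i(x,t_1,\dots,t_{i-1})\cdot x].$$
The sets $\Sigma_i$ are closed. For small $h$, therefore, $\tilde F$ is independent of $t_i,\dots,t_k$ over every closed grid cube that meets $\Sigma_i$. On all other grid cubes $\mu_i$ is constant, so $s_i=\mu_i\cdot x$ there.

Define $\tilde t_i=s_i(x,\tilde t_1,\dots,\tilde t_{i-1})/\varepsilon\bmod1$ and $\Phi(x)=\tilde F(x,\tilde t)$. Let $t$ be the exact phases at $y=x/\varepsilon$. At the first index where $\tilde t_i\ne t_i$, the point $(x,t_1,\dots,t_{i-1})$ lies in a grid cube that meets $\Sigma_i$. So $\Phi(x)=\tilde F(x,t)$ in all cases. Since $F-\tilde F$ satisfies (S), the local description after Definition 4.1 bounds the left side of (4.2) by $c\|F-\tilde F\|_{W^{1,\infty}}=O(h)$. Fix $h$ small enough for (4.2) and for the support assertion.

By Lemma 3.1, the $s_i$ and $\tilde F$ are networks in the variables $x,p(t_1),p(t_2),\dots$, and these networks do not depend on $\varepsilon$. Connect them by $k$ copies of the network of Lemma 3.2, with $S=c/\varepsilon$. The number of patterns is at most the product of the numbers for the blocks, which is $O(\varepsilon^{-k})$. ∎

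### 4.2. Expression of the gradient

For $g\in L^2(\mathbb T^d)^d$, define
$$\Delta_k(g)^2=\inf_{w\in\mathcal P_k}\langle|g-w|^2\rangle,\qquad\mathcal E_k^2=\int_D\Delta_k(\nabla_yu_1(x,\cdot))^2\,dx. \tag{4.3}$$
The functional $\Delta_k$ is $1$-Lipschitz and is unchanged when a constant is added to $g$. Moreover $\Delta_d=0$.

We compute $\Delta_k$ by dynamic programming. Fix $k<d$ and a real trigonometric polynomial $g$. A subspace is *rational* if it is spanned by integer vectors. For rational $E$, let $\Pi_E\varphi(y)$ be the mean of $\varphi$ over the translated subtorus $y+E$, and put $\operatorname{Var}_E=\Pi_E|g|^2-|\Pi_Eg|^2$. Define functions on $\mathbb T^d$ by
$$V_E=\operatorname{Var}_E\quad(\dim E=d-k),\qquad V_E=\inf_{E'}\Pi_EV_{E'}\quad(\dim E>d-k). \tag{4.4}$$
The infimum is pointwise, over the rational hyperplanes $E'$ of $E$.

Each $V_E$ is invariant under $E$, so $V_{\mathbb R^d}$ is a constant. Averages and infima preserve bounds and Lipschitz constants. Hence $0\le V_E\le\|g\|_\infty^2$, and the $V_E$ are uniformly Lipschitz. Iterating (4.4) and using Jensen's inequality gives
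$$V_E\le\Pi_EV_{E'}\quad(E'\subset E,\ \dim E'\ge d-k),\qquad V_E\le\operatorname{Var}_E. \tag{4.5}$$

**Lemma 4.3.** $\Delta_k(g)^2\le V_{\mathbb R^d}$.

*Proof.* Let $E$ have codimension $i\le k$, and let $m_1,\dots,m_i$ be a basis of the lattice $\mathbb Z^d\cap E^\perp$. We claim that for each $\eta>0$ there is a $\mathbb Z^d$-periodic $w\in\mathcal P_k$, with first directions $m_1,\dots,m_i$ and $|w|\le\|g\|_\infty$, such that
$$\big\langle(\Pi_E|g-w|^2-V_E)_+\big\rangle\le\eta.$$
The case $i=0$ is the lemma. For $i=k$, take $w=\Pi_Eg$.

Let $i<k$ and assume the claim for $i+1$. The phases $m_1\cdot y,\dots,m_i\cdot y$ identify $\mathbb T^d/E$ with $\mathbb T^i$. By the uniform Lipschitz bound, $\mathbb T^i$ splits into cubes $K_1,\dots,K_J$ with rational hyperplanes $E_j\subset E$ such that $\Pi_EV_{E_j}\le V_E+\eta/3$ over $K_j$. Extend $m_1,\dots,m_i$ to a basis of $\mathbb Z^d\cap E_j^\perp$, and take $w_j$ from the claim with tolerance $\eta/(3J)$. Choose cutoffs $0\le\chi_j\le1$, supported in the interior of $K_j$ and equal to $1$ on all but a sufficiently small part of it. By (4.1), $w=\sum_j\chi_jw_j$ has the required properties. ∎

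The windows of Proposition 3.3 may have irrational directions. The next proof shows that this brings no advantage.

**Lemma 4.4.** *Consider a sequence of cubes $\Omega$ of side $S\to\infty$, and networks with $o(S^{k+1})$ regions that meet $\Omega$. Let $\Phi$ be any field that is affine on each region. Then $\liminf\langle|g-\Phi|^2\rangle_\Omega\ge V_{\mathbb R^d}$.*

*Proof.* Fix $\eta>0$. Choose a finite set $\Lambda\subset\mathbb Z^d$ that contains $0$, the frequencies of $g$ and their differences. By Fejér's theorem we may also require that every $V_E$ is uniformly within $\eta$ of a trigonometric polynomial with frequencies in $\Lambda$. Let $\beta>0$ be small, depending on $g,\eta,\Lambda$. The constants $c$ below do not depend on $\beta$.

*Step 1: choice of scales.* For a window with direction space $A$ and side $\rho$, call $m\in\Lambda$ *slow* if $\rho|P_Am|\le\beta$, and *fast* if $\rho|P_Am|\ge1/\beta$. Let $n=\#\Lambda+1$. A window of dimension $d-i$ is *admissible* if every $m\in\Lambda$ is slow or fast and
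$$\rho=\beta^{-2j}\quad\text{for an integer }j\text{ with }(k-i)n<j\le(k-i+1)n.$$
Given $A$, each $m$ excludes at most one $j$, so an admissible side exists. We apply Proposition 3.3 with $R=\beta^{-2(k+1)n}$.

For an admissible window $Q$, let $E=E(Q)$ be the orthogonal complement of its slow vectors. Since $\Lambda$ is finite, $\rho|P_Az|\le c\beta|z|$ for all $z\in E^\perp$. For small $\beta$ this has two consequences. First, $E^\perp\cap A=\{0\}$, so $\dim E\ge d-k$. Second, the slow vectors are exactly those of $\Lambda\cap E^\perp$.

If $m$ is slow, then $\Pi_E\mathrm e_m=\mathrm e_m$, and $\mathrm e_m$ varies by at most $c\beta$ on $Q$. If $m$ is fast, then $\Pi_E\mathrm e_m=0$, and integration by parts gives $|\langle\mathrm e_m\,l\rangle_Q|\le c\beta\langle|l|^2\rangle_Q^{1/2}$ for affine $l$. For small $\beta$ it follows that, for all $y\in Q$, all $E'$ and all affine fields $l$,
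$$|\langle V_{E'}\rangle_Q-\Pi_EV_{E'}(y)|\le3\eta,\qquad\langle|g-l|^2\rangle_Q\ge\operatorname{Var}_E(y)-\eta. \tag{4.6}$$
For the second inequality, note that $\Pi_Eg$ is constant on $Q$ up to $c\beta$. The remainder $g-\Pi_Eg$ has mean square $\operatorname{Var}_E(y)+O(\beta)$ on $Q$, and its projection onto the affine fields is $O(\beta)$.

*Step 2: induction along chains.* Put $\varrho=|g-\Phi|^2+\|g\|_\infty^21_B$. We claim that every chain of admissible windows $Q_0\supset\dots\supset Q_i$, with $i\le k$, satisfies
$$\langle\varrho\rangle_{Q_i}\ge\langle V_{E(Q_i)}\rangle_{Q_i}-4(k-i+1)\eta. \tag{4.7}$$
For $i=k$ this follows from Proposition 3.3, (4.6) and (4.5).

For $i<k$, choose an admissible side $\rho'$ for $A'(Q_i)$. Tile $Q_i$, up to a fraction $c\beta^2$, by cubes of side $\rho'$ with a facet parallel to $A'(Q_i)$. Slice each tile parallel to that facet. All slices are admissible, extend the chain, and have the same space $E'$. Slow vectors of $Q_i$ remain slow, so $E'\subset E(Q_i)$. Fubini's theorem and the induction hypothesis give
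$$\langle\varrho\rangle_{Q_i}\ge\langle V_{E'}\rangle_{Q_i}-4(k-i)\eta-\eta.$$
Now (4.6) and (4.5) yield (4.7).

For $i=0$ only the zero vector is slow, so $E(Q_0)=\mathbb R^d$. Tile $\Omega$, up to a vanishing fraction, by admissible windows. By (3.1), $|B|/|\Omega|\to0$. Since $\eta$ is arbitrary, the lemma follows. ∎

**Theorem 4.5.** *Let $0\le k\le d$ and let $N_\varepsilon$ be of order $k$. Then*
$$\lim_{\varepsilon\to0}\ \inf_{\operatorname{reg}(\Phi)\le N_\varepsilon}\|\nabla u^\varepsilon-\Phi\|_{L^2(D)}=\mathcal E_k,$$
*where $\Phi:\mathbb R^d\to\mathbb R^d$ ranges over ReLU networks of arbitrary depth and width. The lower bound also holds for all fields, continuous or not, that are affine on each region of such a network. For every $\delta>0$ and all small $\varepsilon$, an error of at most $\mathcal E_k+\delta$ is achieved with size $c_\delta|\log\varepsilon|$ and $c_\delta\varepsilon^{-k}$ regions.*

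*Proof.* Given $\eta>0$, choose finitely many disjoint cubes $U_j\subset D$ and trigonometric polynomials $g_j$ such that $g=\sum_j1_{U_j}(x)g_j(y)$ is within $\eta$ of $G$ in $L^2$. Then $(\sum_j|U_j|\Delta_k(g_j)^2)^{1/2}$ is within $\eta$ of $\mathcal E_k$. Proposition 2.1 extends to this $g$ by approximating the indicators. We may therefore replace $\nabla u^\varepsilon$ by $g(\cdot,\cdot/\varepsilon)$, at a cost $c\eta$ in the limit.

For $k<d$, the lower bound follows from Lemmas 4.3 and 4.4 on the cubes $U_j/\varepsilon$. For $k=d$ it is trivial.

For the upper bound, take nearly optimal $w_j\in\mathcal P_k$ for the $g_j$, and cutoffs $\chi_j\in C_c^\infty(U_j)$ close to $1_{U_j}$ in $L^2$. Apply Lemma 4.2 to $\sum_j\chi_j(x)w_j(y)$. By (1.1), the resulting network is within the budget for small $\varepsilon$. ∎

**Remark 4.6.** The lower bound covers gradients of scalar networks. It also covers the approximants of [9], which are the sum of a network and the gradient of another.

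Applying Lemma 4.4 to the networks of Lemma 4.2 shows that equality holds in Lemma 4.3. By uniform approximation, (4.4) thus computes $\Delta_k(g)^2$ for every continuous $g$. In particular,
$$\Delta_k(g)^2\ge\Big\langle\inf_{\dim E=d-k}\operatorname{Var}_E\Big\rangle. \tag{4.8}$$

### 4.3. The Deep Ritz energy

Define the restricted cell energy
$$\psi_k(x,\xi)=\inf_{w\in\mathcal P_k}\big\langle a(x,\cdot)(\xi+\nabla w)\cdot(\xi+\nabla w)\big\rangle, \tag{4.9}$$
and let $W_k(x,\cdot)$ be the convex envelope of $\psi_k(x,\cdot)$. Both functions lie between $a_{min}|\xi|^2$ and $a_{max}|\xi|^2$. Both are continuous: $\sqrt{\psi_k}$ is Lipschitz in $\xi$, and an inequality $a(x,\cdot)\le(1+\eta)a(x',\cdot)$ passes to $\psi_k$ and $W_k$. The density $W_0$ is the quadratic form of the arithmetic mean of $a$, and $W_d$ is that of the homogenized coefficient.

In the next two lemmas $a=a(y)$, and $q\in\mathbb R^d$ is fixed. Put
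$$\mathcal L(y,\zeta)=a(y)\zeta\cdot\zeta-2q\cdot\zeta,\qquad\lambda=\inf_\xi(\psi_k(\xi)-2q\cdot\xi)\le0.$$
Then $\mathcal L$ is bounded below, and $\langle\mathcal L(\cdot,\xi+\nabla w)\rangle\ge\lambda$ for all $\xi$ and all $w\in\mathcal P_k$. For a unit vector $\ell$ we write $P=P_{\ell^\perp}$, and $\langle\cdot\rangle_z$ denotes the mean over $z\in\ell^\perp$.

**Lemma 4.7.** *Let $k\in\{1,2\}$, $T\ge9$, and let $\Lambda\subset P\mathbb Z^d$ be finite and symmetric with $0\in\Lambda$. Consider a real function*
$$v(y_0+t\ell+z)=b\cdot z+\sum_{\kappa\in\Lambda}v_\kappa(t)\mathrm e_\kappa(z),\qquad b\in\ell^\perp,\quad v_\kappa\in H^1(0,T).$$
*If $k=1$, assume $v_\kappa=0$ for $\kappa\ne0$. If $k=2$, assume $v_\kappa v_{\kappa'}=0$ for linearly independent $\kappa,\kappa'$. If $\int_0^T\langle|\nabla v|^2\rangle_z\,dt\le c_1T$, then*
$$\int_0^T\langle\mathcal L(\cdot,\nabla v)\rangle_z\,dt\ge\lambda T-c\sqrt T,$$
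*where $c$ does not depend on $T$, $y_0$ or $v$.*

*Proof.* By Parseval's identity, $|b|^2\le c_1$, and there are $t_0\in(0,\sqrt T)$ and $t_1\in(T-\sqrt T,T)$ at which $\sum_{\kappa\ne0}|v_\kappa|^2\le c\sqrt T$. Redefine $v$ outside $[t_0,t_1]$: continue $v_0$ by constants, and let the other $v_\kappa$ fall linearly to zero within distance $1$. Replace $(0,T)$ by $I=(-2,T'-2)$, where $T'\in[T+4,T+5]$ is chosen below. These changes raise the integral by at most $c\sqrt T$. It remains to show that the mean of $\mathcal L(\cdot,\nabla v)$ over the slab $t\in I$ is at least $\lambda$.

Choose $m_\kappa\in\mathbb Z^d$ with $Pm_\kappa=\kappa$ and $m_{-\kappa}=-m_\kappa$. On the slab, $\nabla v=\xi+\nabla w$, where
$$\xi=b+\frac{v_0(t_1)-v_0(t_0)}{T'}\,\ell,\qquad w(y)=\sum_\kappa\gamma_\kappa(\ell\cdot y)\,\mathrm e_{m_\kappa}(y),$$
and the $\gamma_\kappa$ are $T'$-periodic $H^1$ functions. For $\kappa\neq0$, each $\gamma_\kappa$ is an $H^1$ limit of smooth functions supported in $\{\gamma_\kappa\ne0\}$. We may therefore assume that all $\gamma_\kappa$ are smooth and that
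$$\operatorname{supp}\gamma_\kappa\cap\operatorname{supp}\gamma_{\kappa'}=\emptyset\quad\text{if }\ell,m_\kappa,m_{\kappa'}\text{ are linearly independent.} \tag{4.10}$$

If $\ell/T'\in\mathbb Q^d$, then $w\in\mathcal P_k$. This is clear for $k=1$. For $k=2$, group the terms with $\kappa\neq0$ according to the plane spanned by $\ell$ and $m_\kappa$, and pick one vector $m_*$ from each group. For a suitable common integer $n$, each group sums to a smooth function of the two phases with directions $\ell/(nT')$ and $m_*/n$. By (4.10) and (4.1), $w\in\mathcal P_2$.

Suppose first that $\ell=m/|m|$ for a primitive integer vector $m$. Choose $T'\in|m|^{-1}\mathbb N$. Then $\ell/T'$ is rational, and integer translates of the slab tile $\mathbb R^d$. The slab mean equals $\langle\mathcal L(\cdot,\xi+\nabla w)\rangle\ge\lambda$.

Otherwise $\mathbb R\ell\cap\mathbb Z^d=\{0\}$, and we choose $T'\in\mathbb N$. Write $\mathcal L(y,\xi+\nabla w)=\Theta(\ell\cdot y,y)$, where
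$$\Theta(s,y)=\mathcal L\Big(y,\ \xi+\sum_\kappa\big(\gamma_\kappa'(s)\ell+2\pi i\gamma_\kappa(s)m_\kappa\big)\mathrm e_{m_\kappa}(y)\Big).$$
Since $\ell^\perp$ is equidistributed in $\mathbb T^d$, the slab mean is the mean of $\Theta$ over $(\mathbb R/T'\mathbb Z)\times\mathbb T^d$.

Take rational vectors $\ell_\nu\to\ell$ in the smallest rational subspace containing $\ell$, and define $w_\nu$ with $\ell_\nu$ in place of $\ell$. Every rational plane containing $\ell$ contains $\ell_\nu$. So (4.10) persists, and $w_\nu\in\mathcal P_k$ for large $\nu$. For each nonzero $(j,m)\in\mathbb Z\times\mathbb Z^d$, we have $j\ell_\nu/T'+m\ne0$ for large $\nu$. By Weyl's criterion, the numbers $\langle\mathcal L(\cdot,\xi+\nabla w_\nu)\rangle\ge\lambda$ converge to the mean of $\Theta$. ∎

**Lemma 4.8.** *Let $k\le2$ and $k<d$. Consider a sequence of cubes $\Omega$ of side $S\to\infty$, and scalar networks $v$ with $o(S^{k+1})$ regions that meet $\Omega$. Then $\liminf\langle\mathcal L(\cdot,\nabla v)\rangle_\Omega\ge\lambda$.*

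*Proof.* For $k=0$, Proposition 3.3 shows that $\nabla v$ is constant on all but a vanishing fraction of the period cells, which suffices.

Let $k\in\{1,2\}$, and suppose that $\langle\mathcal L(\cdot,\nabla v)\rangle_\Omega\le\lambda-\delta$ along a subsequence, with $\delta>0$. We suppress the sequence index and pass to further subsequences freely.

*Step 1: selection of a box.* Apply Proposition 3.3 with $R\to\infty$ so slowly that the right side of (3.1) equals $\beta^2$ with $\beta\to0$. The function $\mathcal L(\cdot,\nabla v)+\beta^{-1}1_B$ is uniformly bounded below and has mean at most $\lambda-\delta+o(1)$. By tiling, the same bound holds for its mean over some $d$-dimensional window $Q_0$ of side $R$. Let $\tilde\ell$ be a unit normal of $A'(Q_0)$. We may assume $\tilde\ell\to\ell$.

Put $c_1=(2|q|/a_{min})^2$, and fix $\eta>0$ with $c_1\eta<\delta/2$. On $\ell^\perp$ define
$$\mathcal K(z)=c_n\prod_{i=1}^d(1+\cos2\pi z_i)^n=\sum_{\kappa\in\Lambda}\hat{\mathcal K}_\kappa\mathrm e_\kappa(z),\qquad\langle\mathcal K\rangle_z=1.$$
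As $n\to\infty$, this kernel concentrates at the origin of the closure of $\ell^\perp$ in $\mathbb T^d$. Fix $n$ so that
$$\langle\mathcal K(z)a(y+z)\rangle_z\le a(y)+\eta I\quad\text{for all }y. \tag{4.11}$$
Then fix $T\ge9$ with $c/\sqrt T<\delta/2$, where $c$ is the constant of Lemma 4.7 for this $\Lambda$.

Let $r\to\infty$ with $r/R\to0$ and $r|\tilde\ell-\ell|\to0$. Tile $Q_0$, up to a vanishing fraction, by boxes of height $T$ in the direction $\tilde\ell$ whose cross-sections are cubes of side $r$. One box $Z$ again satisfies the bound on the mean. Consequently, far enough along the sequence,
$$\langle\mathcal L(\cdot,\nabla v)\rangle_Z\le\lambda-\delta+o(1),\qquad\langle|\nabla v|^2\rangle_Z\le c_1,\qquad\langle1_B\rangle_Z\to0. \tag{4.12}$$
Move $Z$, together with $v$, $B$ and the windows, by an integer translation and a rigid motion that displaces its points by $o(1)$. We can arrange that $Z=y_0+[0,T]\ell+Q'$, with $y_0$ fixed and $Q'\subset\ell^\perp$. Since $a$ is uniformly continuous, (4.12) persists.

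*Step 2: tangential Fourier coefficients.* Write $X(t,z)=\nabla v(y_0+t\ell+z)$. Choose probability densities $\phi\in C_c^\infty(Q')$ with $|Q'|\phi\le1+o(1)$ and $|Q'|\,\|\nabla\phi\|_\infty\to0$. For $\kappa\in\Lambda$, put
$$X_\kappa(t)=\int X(t,z)\,\mathrm e_{-\kappa}(z)\phi(z)\,dz.$$
These functions are bounded in $L^2(0,T)$, and they differ from $\langle X\mathrm e_{-\kappa}\rangle_{Q'}$ by $o(1)$ in that space. Testing $\operatorname{curl}X=0$ with $\mathrm e_{-\kappa}\phi$ gives
$$(PX_\kappa)'=2\pi i\kappa\,(\ell\cdot X_\kappa)+o(1),\qquad\kappa\wedge PX_\kappa=o(1)\quad\text{in }L^2(0,T).$$
So we may assume that $X_\kappa$ converges weakly and $PX_\kappa$ converges uniformly. The limits of the $X_\kappa$ have the form
$$b+v_0'\ell\quad(\kappa=0),\qquad v_\kappa'\ell+2\pi i\kappa v_\kappa\quad(\kappa\ne0),$$
with a constant $b\in\ell^\perp$ and functions $v_\kappa\in H^1(0,T)$.

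*Step 3: the constraint.* Every cross-section of $Z$ is the second window of a chain. Let $\theta(t)$ be the fraction of it that lies in $B$.

If $k=1$, each cross-section lies in $B$ or has constant $X$. For $\kappa\ne0$, (4.12) then gives $X_\kappa\to0$ in $L^1(0,T)$, so $v_\kappa=0$.

If $k=2$, let $\kappa,\kappa'$ be linearly independent. Up to a fraction $O(r^{-1/2})$, the cross-section at $t$ can be tiled and sliced into windows of side $\sqrt r$ that extend the chain. They are parallel to one hyperplane $A_t$ of $\ell^\perp$, and each lies in $B$ or has constant $X$. By compactness, $\max\{|P_{A_t}\kappa|,|P_{A_t}\kappa'|\}$ has a positive lower bound independent of $A_t$. So one of the two exponentials has mean $O(r^{-1/2})$ on all these windows. The Cauchy–Schwarz inequality yields
$$\min\big\{|\langle X\mathrm e_{-\kappa}\rangle_{Q'}|,\,|\langle X\mathrm e_{-\kappa'}\rangle_{Q'}|\big\}\le c\big(r^{-1/4}+\theta(t)^{1/2}\big)\langle|X|^2\rangle_{Q'}^{1/2}.$$
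The right side tends to zero in $L^1(0,T)$. Since the $PX_\kappa$ converge uniformly, $v_\kappa v_{\kappa'}=0$.

*Step 4: averaging.* Put
$$\bar X(t,z)=\int\mathcal K(z-z')X(t,z')\phi(z')\,dz'=\sum_\kappa\hat{\mathcal K}_\kappa X_\kappa(t)\mathrm e_\kappa(z).$$
The weights $\mathcal K(z-\cdot)\phi$ are nonnegative, and their integrals tend to $1$ uniformly in $z$. The Cauchy–Schwarz inequality and (4.11) give
$$\langle a\bar X\cdot\bar X\rangle_z\le(1+o(1))\int(a+\eta I)X\cdot X\,\phi\,dz'.$$
In the same way, $\langle|\bar X|^2\rangle_z\le(1+o(1))\int|X|^2\phi\,dz'$. Also $\langle\bar X\rangle_z=X_0$.

The coefficients of $\bar X$ converge weakly to those of $\nabla\bar v$, where $\bar v=b\cdot z+\sum_\kappa\hat{\mathcal K}_\kappa v_\kappa\mathrm e_\kappa$. By Step 3, (4.12) and weak lower semicontinuity, $\bar v$ satisfies the hypotheses of Lemma 4.7, and
$$\frac1T\int_0^T\langle\mathcal L(\cdot,\nabla\bar v)\rangle_z\,dt\le\lambda-\delta+c_1\eta<\lambda-\frac c{\sqrt T}.$$
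This contradicts Lemma 4.7. ∎

Let $\mathcal V_\varepsilon$ be the set of scalar networks $v\in H^1_0(D)$ with $\operatorname{reg}(v)\le N_\varepsilon$. Functionals are extended by $+\infty$ to the rest of $L^2(D)$.

**Theorem 4.9.** *Let $N_\varepsilon$ be of order $k$, where $k\le2$ or $k=d$. Then the restrictions of $J_\varepsilon$ to $\mathcal V_\varepsilon$ $\Gamma$-converge in $L^2(D)$ to*
$$J^{(k)}(u)=\int_DW_k(x,\nabla u)\,dx-2(f,u),\qquad u\in H^1_0(D).$$
*Almost minimizers are precompact in $L^2(D)$, their cluster points minimize $J^{(k)}$, and*
$$\lim_{\varepsilon\to0}\ \inf_{v\in\mathcal V_\varepsilon}\int_Da^\varepsilon\nabla(u^\varepsilon-v)\cdot\nabla(u^\varepsilon-v)\,dx=\min J^{(k)}-\min J^{(d)}.$$
*The upper $\Gamma$-bound holds for every $k\le d$.*

*Proof.* Sequences of bounded energy are bounded in $H^1_0(D)$, and the linear term is weakly continuous there. For the $\Gamma$-convergence we may thus take $f=0$.

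*Lower bound.* For $k=d$ this is the classical lower bound, which needs no restriction on $v$ [1]. Let $k<d$, and let $v_\varepsilon\in\mathcal V_\varepsilon$ converge weakly to $u$. Let $U\subset D$ be a cube with centre $x_U$, and put $\xi_U=\langle\nabla u\rangle_U$. Lemma 4.8 gives, for every $q$,
$$\liminf_{\varepsilon\to0}\big\langle a(x_U,\cdot/\varepsilon)\nabla v_\varepsilon\cdot\nabla v_\varepsilon\big\rangle_U\ge2q\cdot\xi_U+\inf_\xi\big(\psi_k(x_U,\xi)-2q\cdot\xi\big).$$
The supremum of the right side over $q$ is $W_k(x_U,\xi_U)$. Multiply by $|U|$, sum over the cubes of a grid, and let the grid width tend to zero. Freezing $x$ changes the energy by a factor that tends to $1$, and the step functions $\xi_U$ converge to $\nabla u$ in $L^2$. This gives the lower bound $\int_DW_k(x,\nabla u)$.

*Upper bound.* The upper $\Gamma$-limit $J''$ is lower semicontinuous on $L^2(D)$ [5, Chapter 6]. Let $u\in C_c^\infty(D)$ and $\eta>0$. On small disjoint cubes $U_j$ that nearly fill $D$, choose $w_j\in\mathcal P_k$ nearly optimal in (4.9) for the values of $x$ and $\nabla u$ at the centre. The means $\langle|\nabla w_j|^2\rangle$ are uniformly bounded. With suitable cutoffs $\chi_j\in C_c^\infty(U_j)$, the $k$-phase function $w=\sum_j\chi_j(x)w_j(y)$ therefore satisfies
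$$\int_D\big\langle a(\nabla u+\nabla_yw)\cdot(\nabla u+\nabla_yw)\big\rangle\,dx\le\int_D\psi_k(x,\nabla u)\,dx+\eta.$$
Let $\Phi$ be given by Lemma 4.2. Let $\tilde u\in H^1_0(D)$ be a fixed network within $\eta$ of $u$ in $W^{1,\infty}$. Then $\tilde u+\varepsilon\Phi\in\mathcal V_\varepsilon$ for small $\varepsilon$. These functions converge to $\tilde u$, and their gradients equal $\nabla u+\nabla_yw(\cdot,\cdot/\varepsilon)$ up to $2\eta+O(\varepsilon)$. Hence
$$J''(\tilde u)\le\int_D\psi_k(x,\nabla u)\,dx+c\eta.$$
Letting $\eta\to0$ and using density, we obtain $J''(u)\le\int_D\psi_k(x,\nabla u)$ on $H^1_0(D)$.

Since $\psi_k$ is continuous with two-sided quadratic bounds, the scalar relaxation theorem applies [4, Chapter 9]: every $u\in H^1_0(D)$ is the weak limit of some $u_j\in H^1_0(D)$ with $\int\psi_k(x,\nabla u_j)\to\int W_k(x,\nabla u)$. This proves the upper bound.

For general $f$ the functionals are equicoercive, so infima and almost minimizers converge as stated [5, Chapter 7]. Finally, the squared energy error of $v$ is $J_\varepsilon(v)-J_\varepsilon(u^\varepsilon)$, and $J_\varepsilon(u^\varepsilon)\to\min J^{(d)}$. ∎

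## 5. Conclusion, Examples and Further Results

**5.1. Strictness of the Steps.**

**Proposition 5.1.** *If $\mathcal E_k>0$, then $\mathcal E_{k+1}<\mathcal E_k$. Suppose that, for $x$ in a set of positive measure, $u_1(x,\cdot)$ is real analytic and its frequencies span $\mathbb R^d$. Then*
$$\mathcal E_0>\mathcal E_1>\dots>\mathcal E_d=0.$$

*Proof.* Let $\Delta=\Delta_k(g)>0$, and fix a trigonometric polynomial $g'$ within $\Delta/2$ of $g$ in $L^2$. Given $w\in\mathcal P_k$, replace it by its best scalar multiple, so that $g-w\perp w$. Then $\langle(g-w)\cdot g'\rangle\ge\Delta^2/2$. So one of the finitely many real plane waves in $g'$ has inner product at least $c>0$ with $g-w$, where $c$ does not depend on $w$. Adding a multiple of that wave to $w$ lowers the squared error by a fixed amount. The sum lies in $\mathcal P_{k+1}$, with the new phase read first. Hence $\Delta_{k+1}(g)<\Delta_k(g)$.

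Now let $g$ be analytic with $\Delta_{d-1}(g)=0$. The infimum of $\operatorname{Var}_E(y)$ over rational $E\ne\{0\}$ is attained. Indeed, along a subsequence of a minimizing sequence, the lattices $\mathbb Z^d\cap E_\nu^\perp$ converge pointwise to some $\mathbb Z^d\cap E^\perp$ of rank less than $d$. Then $\Pi_{E_\nu}\to\Pi_E$ on continuous functions.

By (4.8), almost every point thus lies on a rational line along which $g$ is constant. There are countably many rational directions, so one directional derivative of $g$ vanishes on a set of positive measure. By analyticity it vanishes everywhere, and the frequencies of $g$ do not span $\mathbb R^d$. ∎

**5.2. Examples.**

(i) *An explicit staircase.* Let $a(y)=b(y_1)\cdots b(y_d)$, where $b$ is continuous, positive and periodic with harmonic mean $h$. The $i$th component of $\nabla_yu_1$ is $(h/b(y_i)-1)\,\partial_iu_0$. On a subtorus of dimension $d-k$, at least $d-k$ coordinates are nonconstant, and each of these is uniformly distributed. So (4.8) is attained by reading the $k$ coordinates with the largest $|\partial_iu_0|$, and
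$$\mathcal E_k^2=\langle(h/b-1)^2\rangle\int_D\ \min_{\#I=d-k}\ \sum_{i\in I}|\partial_iu_0|^2\,dx.$$

(ii) *Adaptive phases are needed.* Let $d\ge3$, and let $\chi_1,\dots,\chi_{d-1}$ be nonzero smooth functions on $\mathbb T$ with disjoint supports and $|\chi_i'|<1$. Put
$$\omega(y)=\sum_{i<d}\chi_i(y_d)\sin2\pi y_i,\qquad\Xi(y)=(y_1,\dots,y_{d-1},\,y_d+\omega(y)),$$
and $a=\det\Xi'\,(\Xi'^\top\Xi')^{-1}$, where $\Xi'$ is the Jacobian matrix. By the Piola identity the components of $\Xi$ are $a$-harmonic, so $u_1=\omega(y)\,\partial_du_0$.

The function $\omega$ is not invariant in any direction. Yet $\omega$ and $\nabla\omega$ lie in $\mathcal P_2$: one reads $y_d$ first, and then the single coordinate that matters. Thus $\mathcal E_2=0$ and $W_2=W_d$. The Ritz approximations converge in energy as soon as $\varepsilon^2N_\varepsilon\to\infty$.

(iii) *A nonlinear limit of a linear problem.* Let $d=2$, $0<\alpha<3/5$ and $h=\sqrt{1-\alpha^2}$. Put
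$$b(t)=\frac h{1+\alpha\cos2\pi t},\qquad a(y)=b(y_1)+b(y_2)-1.$$
Then $a>0$, and $b$ has mean $1$ and harmonic mean $h$. A function of $\mu\cdot y$ sees only the average of $a$ along $\mu^\perp$. This average is $b(y_i)$ if $\mu$ is parallel to the $i$th axis, and $1$ otherwise. Hence
$$\psi_1(\xi)=\min\{h\xi_1^2+\xi_2^2,\ \xi_1^2+h\xi_2^2\},$$
and the convex envelope is
$$W_1(\xi)=\begin{cases}\dfrac h{1+h}\,(|\xi_1|+|\xi_2|)^2&\text{if }h|\xi_1|\le|\xi_2|\le|\xi_1|/h,\\[2mm]\psi_1(\xi)&\text{otherwise.}\end{cases}$$
For $\varepsilon^{-1}\ll N_\varepsilon\ll\varepsilon^{-2}$, the Deep Ritz method therefore minimizes, in the limit, an energy whose density is neither quadratic nor strictly convex.

**5.3. Budgets of Neurons.** A network with $n$ switching neurons has at most $2^n$ regions in $D$, and its size is at least $n$. The lower bound of Theorem 4.5, applied along subsequences, gives the following.

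**Corollary 5.2.** *Let $k<d$, and let $\Phi_\varepsilon$ be networks, or gradients of networks, with $\limsup\|\nabla u^\varepsilon-\Phi_\varepsilon\|_{L^2(D)}<\mathcal E_k$. Then, for small $\varepsilon$, these networks have at least $c\,\varepsilon^{-k-1}$ regions with $c>0$, and at least $(k+1)\log_2(1/\varepsilon)-O(1)$ switching neurons.*

If $\mathcal E_{d-1}>0$, the number of switching neurons needed for a fixed small error thus lies between $d\log_2(1/\varepsilon)-O(1)$ and $2d\log_2(1/\varepsilon)+O(1)$. We do not know whether the factor $2$, which comes from Lemma 3.2, is necessary. It can be removed in two cases.

First, suppose that Heaviside neurons are allowed alongside ReLU neurons. Proposition 3.3 and the lower bounds are unchanged, and the steps $r\mapsto r-2^j1_{r>2^j}$ reduce $r$ modulo $1$ with one neuron per binary digit. Both theorems then hold for a budget of $n_\varepsilon$ switching neurons whenever $2^{n_\varepsilon}$ is of order $k$.

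Second, the optimal profiles in Example (iii) are multiples of $\sin2\pi t=\cos2\pi\tau(t-\frac14)$. If we interpolate in the variable $\tau(t-\frac14)$ in Lemma 4.2, one folding chain suffices. In that example, ReLU networks with $\vartheta\log_2(1/\varepsilon)$ switching neurons have the nonquadratic limit $J^{(1)}$ for every $1<\vartheta<2$.

In conclusion, each factor $\varepsilon^{-1}$ in the number of activation regions gives a network one more adaptively chosen phase of the microstructure, and fractional powers give nothing in the limit. The critical budgets $N_\varepsilon\approx\varepsilon^{-k}$, and the lower $\Gamma$-bound for $3\le k<d$, remain open.
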